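\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wh}{\widehat}

\title[Uniform asymptotics for fractional Erlang queues]{Uniform Asymptotics for the Transient State Probabilities of Fractional Erlang Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The transient state probabilities of an initially empty fractional Erlang queue $M/E_k/1$ are known in terms of differences of triple series. We first write them as one series with non-negative terms, for every initial state, every distribution of the number of arriving phases, and the inverse of every strictly increasing subordinator. Then, when the number of arriving phases is bounded and the subordinator is stable or a finite sum of independent stable ones, we determine the probability of moving from $i$ to $j$ in time $t$ up to a factor $1+o(1)$ as $t+|i-j|\to\infty$. One formula covers this whole range, uniformly for arrival rates in compact subsets of $(0,\infty)$, and hence across the critical load. For the initially empty $\nu$-fractional $M/E_k/1$ queue with $k\ge2$, we deduce the scale at which the Wright function approximation loses its accuracy, and a transition in the far tail at $\nu=k/(k+1)$.
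\end{abstract}
\maketitle

\section{Introduction}
In the Erlang queue $M/E_k/1$, customers arrive in a Poisson stream and each of them needs $k$ exponential phases of service. Its transient behaviour was described by Luchak \cite{Luchak} and by Griffiths, Leonenko and Williams \cite{GLW06,GLW08}.

A fractional queue is obtained by running a classical one on the clock given by an independent inverse stable subordinator. This was done for the $M/M/1$ queue in \cite{CPP}, and for the $M/E_k/1$ queue by Ascione, Leonenko and Pirozzi \cite{ALP}. Their main result \cite[Theorems 5.1 and 5.5]{ALP} gives the state probabilities of an initially empty system. For a non-empty state, it consists of a simple series plus the difference of two triple series of three-parameter Mittag-Leffler functions. Formulas of the same kind have since been found for multiple arrivals \cite{PK1}, for mixed stable subordinators \cite{PK2} and for tempered stable subordinators \cite{DK}. Because of the cancellations, they do not show how large the probabilities are. Scaling limits for fractional $M/M/1$ queues are proved in \cite{ALP22,BGS,AC}. These are weak limits, and do not control individual state probabilities.

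More is known in the absence of a boundary. Kondratiev, Piatnitski and Zhizhina \cite{KPZ} study time-fractional convolution equations in each of several space-time regions, and saddle point approximations for the tails of continuous-time random walks appear in \cite{HBB,Zhou}. For the queue one must also handle the reflection, the initial state, the change of behaviour at the critical load, and the near periodicity caused by jumps of size $k$.

Here we replace the formula of \cite{ALP} by a more general one without cancellations, and use it to find the size of the transient probabilities. Our main result is Theorem \ref{thm:main}. Suppose that each arrival brings a bounded number of phases and that the subordinator is a finite sum of independent stable ones. Then the probability of moving from $i$ to $j$ phases in time $t$ equals, up to a factor $1+o(1)$ as $t+|i-j|\to\infty$, a sum of $\min\{i,j\}+1$ explicit positive terms. For an initially empty queue there is a single term. No other relation between $i$, $j$ and $t$ is needed, and the error is uniform when the arrival rate varies in a compact subset of $(0,\infty)$. To our knowledge this is new even for the fractional $M/M/1$ queue. The theorem gives no rate for the error, and it does not cover tempered subordinators.

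In Section \ref{sec2} we split the transition probabilities of the classical queue into non-negative blocks. The tools there are standard: Luchak's generating function, the Wiener--Hopf factorization of a skip-free walk (see \cite{Vidmar}), Lagrange inversion or equivalently the ballot theorem \cite{Takacs}, and uniformization \cite{Jensen}.

In Section \ref{sec3} we introduce the time change, and in Section \ref{sec4} we obtain the exact formulas, for any strictly increasing subordinator.

In Section \ref{sec5} we prove the main theorem. We use exponential tilting as in Daniels \cite{Daniels}, together with the idea of a saddle point approximation built on a non-Gaussian comparison law \cite{WBB}.

In Section \ref{sec6} we return to the queue of \cite{ALP}. Subsection \ref{sec61} concerns its approximation by Wright functions, and Subsection \ref{sec62} its far tail at a fixed time.

\section{Erlang Queues}\label{sec2}
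Fix $\lambda,\theta>0$ and a probability distribution $(c_m)_{m\ge1}$ with generating function $G(x)=\sum_m c_mx^m$. Let $X$ be the Markov chain on $\{0,1,\dots\}$ that jumps up by $m$ at rate $\lambda c_m$ and, when positive, down by $1$ at rate $\theta$. It counts the phases in the system. The $M/E_k/1$ queue is the case
\begin{equation}\label{eq:erl}
c_m=\delta_{m,k},\qquad \theta=k\mu .
\end{equation}
There the state $k(n-1)+r$, with $1\le r\le k$, means that $n$ customers are present and the one in service has $r$ phases left. Multiple arrivals correspond to a law $(c_m)$ carried by multiples of $k$.

Write $P_{ij}(\tau)=\bP(X(\tau)=j\mid X(0)=i)$, denote Laplace transforms by a hat, and set
\[
\Lambda=\lambda+\theta,\qquad \rho=\lambda G'(1)/\theta,\qquad \psi(x)=\theta(x^{-1}-1)+\lambda(G(x)-1).
\]
By convexity, for $s>0$ the equation $\psi(z)=s$ has exactly one root $z(s)$ in $(0,1)$. For $0<z\le1$ define
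\[
h_m(z)=\frac{\lambda}{\theta}\sum_{l\ge m}c_lz^{l-m+1},\qquad H_z(x)=\sum_{m\ge1}h_m(z)x^m,\qquad \sum_{b\ge0}U_b(z)x^b=\frac1{1-H_z(x)}.
\]
Thus $U_0=1$ and $U_b=\sum_{m=1}^bh_mU_{b-m}$. Each $U_b$ is a power series with non-negative coefficients, and it is a polynomial if $(c_m)$ has finite support. Summing over $m$ gives $H_z(x)=\frac\lambda\theta xz\frac{G(z)-G(x)}{z-x}$, so that, whenever $x>0$ and $G(x)<\infty$,
\begin{equation}\label{eq:WH}
\psi(z)-\psi(x)=\frac{\theta(x-z)}{xz}\,(1-H_z(x)).
\end{equation}
For integers $a,b,i,j\ge0$ and $\eps\in\{0,1\}$ put
\begin{equation}\label{eq:K}
K^\eps_{a,b}(z)=\frac{z^{a+1}U_b(z)}{\theta(1-z)^\eps},\qquad K_{ij}=K^1_{i,j}+\sum_{m=1}^{\min\{i,j\}}K^0_{i-m,j-m}.
\end{equation}

\begin{lem}\label{lem:res}
For $s>0$ we have $\wh P_{ij}(s)=K_{ij}(z(s))$.
\end{lem}
\begin{proof}
Let $0<x<1$, $z=z(s)$ and $R(x)=\sum_j\wh P_{ij}(s)x^j$. The generator maps the function $j\mapsto x^j$ to $\psi(x)x^j-\theta(x^{-1}-1)\delta_{j,0}$. Hence
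\[
(s-\psi(x))R(x)=x^i-\theta(x^{-1}-1)\wh P_{i0}(s).
\]
Taking $x=z$ gives $\wh P_{i0}(s)=z^{i+1}/(\theta(1-z))$. By \eqref{eq:WH}, for small $x$,
\[
\frac\theta z(1-H_z(x))R(x)=\frac{1}{x-z}\Big(x^{i+1}-\frac{1-x}{1-z}z^{i+1}\Big)=\frac{z^i}{1-z}+\sum_{m=1}^ix^mz^{i-m}.
\]
Divide by $1-H_z(x)$ and compare the coefficients of $x^j$.
\end{proof}

Let $D(z)=(\theta+\lambda zG(z))/\Lambda$ and let $[z^l]$ denote the coefficient of $z^l$. For a power series $K$ with $K(0)=0$, set
\begin{equation}\label{eq:alpha}
\alpha_n[K]=\frac{\Lambda}{n+1}\sum_{l=1}^{n+1}l\,\big([z^l]K(z)\big)\big([z^{n+1-l}]D(z)^{n+1}\big),\qquad n\ge0.
\end{equation}

\begin{lem}\label{lem:blocks}
Let $K$ be any of the functions in \eqref{eq:K}. Then $0\le\alpha_n[K]\le1$, and $K(z(s))$ is the Laplace transform of the continuous function
\[
\tau\mapsto\sum_{n\ge0}\alpha_n[K]\,e^{-\Lambda\tau}\frac{(\Lambda\tau)^n}{n!}\in[0,1].
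\]
Moreover $\sum_j\alpha_n[K_{ij}]=1$.
\end{lem}
\begin{proof}
With $\xi=\Lambda/(s+\Lambda)$, the equation $\psi(z)=s$ reads $z=\xi D(z)$. Its power series solution is the generating function of the total progeny of a Galton--Watson process with offspring generating function $D$. For $0<\xi<1$ it lies in $(0,1)$, so it equals $z(s)$. All coefficients involved are non-negative, and Lagrange inversion gives
\[
K(z(s))=\sum_{n\ge0}\alpha_n[K]\frac{\Lambda^n}{(s+\Lambda)^{n+1}}.
\]
Write the generator of $X$ as $\Lambda(\Pi-\mathrm{Id})$, where $\Pi$ is a stochastic matrix. Then $\wh P_{ij}(s)$ has the same expansion with coefficients $(\Pi^n)_{ij}$, so $\alpha_n[K_{ij}]=(\Pi^n)_{ij}$. Every $K^\eps_{a,b}$ is a summand of some $K_{ij}$, and all the claims follow.
\end{proof}

We write $f^\eps_{a,b}$ for the function associated with $K^\eps_{a,b}$ in this lemma.

\section{Time-changed Erlang Queues}\label{sec3}
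Let $\sigma$ be a strictly increasing subordinator without killing, independent of $X$, with $\E[e^{-v\sigma(\tau)}]=e^{-\tau\phi(v)}$. Its inverse $L(t)=\inf\{\tau:\sigma(\tau)>t\}$ has continuous paths. The time-changed queue is $X(L(t))$, and its transient state probabilities are
\[
P^\phi_{ij}(t)=\bP(X(L(t))=j\mid X(0)=i)=\E[P_{ij}(L(t))].
\]
The fractional $M/E_k/1$ queue of \cite{ALP} is given by \eqref{eq:erl}, $i=0$ and $\phi(v)=v^\nu$ with $0<\nu<1$. In that case we write $P^\nu_j(t)$ for $P_{0j}^\phi(t)$.

Since $\{\sigma(\tau)<t\}\subset\{L(t)>\tau\}\subset\{\sigma(\tau)\le t\}$, the Laplace transform in $t$ of $\bP(L(t)>\tau)$ is $e^{-\tau\phi(v)}/v$. So, for bounded continuous $f$, the function $p(t)=\E[f(L(t))]$ is continuous and
\begin{equation}\label{eq:LT}
\wh p(v)=\frac{\phi(v)}{v}\wh f(\phi(v)).
\end{equation}
Also $\bP(L(t)>\tau)\le e^{vt-\tau\phi(v)}$ and $\phi(\infty)=\infty$, so $L(t)$ has all exponential moments.

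Put $p^\eps_{a,b}(t)=\E[f^\eps_{a,b}(L(t))]\ge 0$. Lemmas \ref{lem:res} and \ref{lem:blocks} give
\begin{equation}\label{eq:dec}
P^\phi_{ij}=p^1_{i,j}+\sum_{m=1}^{\min\{i,j\}}p^0_{i-m,j-m},\qquad \wh p^{\,\eps}_{a,b}(v)=\frac{\phi(v)}{v}K^\eps_{a,b}\big(z(\phi(v))\big).
\end{equation}
We also need the probability weights $e_n(t)=\E[e^{-\Lambda L(t)}(\Lambda L(t))^n/n!]$. By \eqref{eq:LT}, their transforms are $\phi(v)\Lambda^n/(v(\Lambda+\phi(v))^{n+1})$. For $\phi(v)=v^\nu$ this gives
\begin{equation}\label{eq:en}
e_n(t)=(\Lambda t^\nu)^nE^{n+1}_{\nu,\nu n+1}(-\Lambda t^\nu),\qquad E^\delta_{\nu,\gamma}(x)=\sum_{r\ge0}\frac{\Gamma(\delta+r)x^r}{r!\,\Gamma(\delta)\Gamma(\nu r+\gamma)}.
\end{equation}

\section{Transient state probabilities}\label{sec4}
\begin{thm}\label{thm:exact}
For every law $(c_m)$, every subordinator as in Section \ref{sec3}, all $i,j\ge0$, $t\ge0$ and $0<r<1$,
\begin{equation}\label{eq:exact}
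P^\phi_{ij}(t)=\sum_{n\ge0}\alpha_n[K_{ij}]\,e_n(t)=-\frac1{2\pi\ii}\oint_{|z|=r}\E\big[e^{\psi(z)L(t)}\big]K_{ij}(z)\psi'(z)\,dz .
\end{equation}
The terms of the series are non-negative. If it is stopped at $n=N$, the errors summed over all $j$ equal $1-\sum_{n\le N}e_n(t)$.
\end{thm}
\begin{proof}
The series and the statement on the error follow from Lemmas \ref{lem:res} and \ref{lem:blocks} and Tonelli's theorem. Since $D(z)/z=1+\psi(z)/\Lambda$, Cauchy's formula and an integration by parts turn \eqref{eq:alpha} into
\[
\alpha_n[K]=\frac{\Lambda}{n+1}\frac1{2\pi\ii}\oint K'\Big(1+\frac\psi\Lambda\Big)^{n+1}dz=-\frac1{2\pi\ii}\oint K\psi'\Big(1+\frac\psi\Lambda\Big)^ndz .
\]
Finally $\sum_ne_n(t)(1+\psi/\Lambda)^n=\E[e^{\psi L(t)}]$ uniformly on the circle, because $L(t)$ has all exponential moments.
\end{proof}

Let $N_k(m,j)=[x^j](x+\dots+x^k)^m$ be the number of compositions of $j$ into $m$ parts of size at most $k$.

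\begin{cor}\label{cor:erl}
For the fractional $M/E_k/1$ queue,
\[
P^\nu_j(t)=\sum_{n\ge0}C_{n,j}\,t^{\nu n}E^{n+1}_{\nu,\nu n+1}(-(\lambda+k\mu)t^\nu),
\]
where $C_{n,j}$ is the following finite sum of non-negative terms:
\[
C_{n,j}=\sum_{\substack{m,r\ge0\\(k+1)(m+r)\le n+j}}N_k(m,j)\,\frac{n+1-(k+1)r}{n+1}\binom{n+1}{r}\lambda^{m+r}(k\mu)^{n-m-r}.
\]
\end{cor}
\begin{proof}
Here $h_m(z)=(\lambda/\theta)z^{k-m+1}$ for $m\le k$, and $h_m=0$ for $m>k$. Hence $U_j(z)=\sum_mN_k(m,j)(\lambda/\theta)^mz^{(k+1)m-j}$. Insert this and $D(z)=(\theta+\lambda z^{k+1})/\Lambda$ in \eqref{eq:alpha}, where only the values $l=n+1-(k+1)r$ contribute. Then use \eqref{eq:en}.
\end{proof}

\begin{rmk}
For $j=0$ this is \cite[Theorem 5.1]{ALP} with the terms regrouped. For $j\ge1$ it replaces the signed triple series of \cite[Theorem 5.5]{ALP}. The models of \cite{PK1,PK2,DK} are also cases of Theorem \ref{thm:exact}.
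\end{rmk}

\section{Uniform asymptotics of the transient state probabilities}\label{sec5}
Throughout this section we make the following assumptions.
\begin{itemize}
\item[(H)] The law $(c_m)$ has finite support, with largest point $d$. The rate $\lambda$ ranges over a compact interval $I\subset(0,\infty)$. The exponent is $\phi(v)=v^\nu+\sum_l\omega_lv^{\nu_l}$, where the sum is finite or empty, $\omega_l>0$ and $0<\nu<\nu_l<1$.
\end{itemize}
A constant factor in $\phi$ can be absorbed in $\lambda$ and $\theta$, so the coefficient $1$ is no restriction. Let $\bar\nu$ be the largest exponent in $\phi$. Constants $c,C>0$, including those implied by $\asymp$, depend only on $\theta$, $(c_m)$, $\phi$ and $I$, unless stated otherwise.

The function $\kappa(\beta)=\psi(e^\beta)$ has $\kappa''>0$, vanishes at $0$ and tends to $+\infty$ at $\pm\infty$. For $s\ge0$ let $-\Phi_-(s)\le0\le\Phi_+(s)$ be the solutions of $\kappa(\beta)=s$. Thus $z(s)=e^{-\Phi_-(s)}$, which also defines $z(0)$. We measure the signed distance from the critical load by
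\[
\varrho=\operatorname{sgn}(\rho-1)\sqrt{-\min\kappa},
\]
and we put $\Delta(s)=\min\{1,s/\sqrt{s+\varrho^2}\}$, a non-decreasing function of $s>0$.

\begin{lem}\label{lem:roots}
The functions $\Phi_\pm$ are increasing and concave, and they have the following properties.
\begin{itemize}
\item[(a)] $\Phi_-(s)-\log s$ and $\Phi_+(s)-d^{-1}\log s$ are analytic functions of $s^{-1/d}$ near $0$.
\item[(b)] $s\Phi_\pm'(s)\asymp\Delta(s)$ and $s^2|\Phi_\pm''(s)|+s^3|\Phi_\pm'''(s)|\le C\Delta(s)$ for all $s>0$.
\item[(c)] There are $A_\pm,A_0>0$, depending on $\lambda$, such that, uniformly in $\lambda$ as $s\to0$,
\begin{gather*}
\Phi_\pm'(s)\sim\frac{A_\pm}{2\sqrt{s+\varrho^2}},\qquad -\frac{s\Phi_\pm''(s)}{\Phi_\pm'(s)}=\frac{s}{2(s+\varrho^2)}+o(1),\\
1-z(s)\sim A_0\big(\sqrt{s+\varrho^2}+\varrho\big).
\end{gather*}
\end{itemize}
\end{lem}
\begin{proof}
The $\Phi_\pm$ are inverses of increasing convex functions, which gives the first claim. Statement (a) follows by local inversion, since $\psi$ has a simple pole at $0$ and a pole of order $d$ at $\infty$. The analyticity is joint in $\lambda$, so (b) holds for $s\ge s_0$, with $s_0$ large and independent of $\lambda$.

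Let $\beta_*$ be the minimum point of $\kappa$. As $\kappa''>0$, the map $\beta\mapsto\operatorname{sgn}(\beta-\beta_*)\sqrt{\kappa(\beta)+\varrho^2}$ is a bijection of the real line with positive derivative, jointly analytic in $(\beta,\lambda)$. It sends $0$ to $\varrho$, because $\kappa'(0)=\theta(\rho-1)$. If $\Theta$ is its inverse, then
\begin{equation}\label{eq:morse}
\Phi_\pm(s)=\pm\Theta(\pm q(s)),\qquad q(s)=\sqrt{s+\varrho^2}.
\end{equation}
We have $s^2|q''|+s^3|q'''|\le Csq'$ and $sq'\le\sqrt s/2$. The chain rule and compactness now give (b) for $s\le s_0$, and the first two relations of (c) with $A_\pm=\Theta'(\pm|\varrho|)$. Finally, $(1-z(s))/(q(s)+\varrho)$ is the mean value of $(e^\Theta)'$ over $[-q(s),\varrho]$. It therefore extends to a positive continuous function of $(s,\lambda)\in[0,1]\times I$.
\end{proof}

We next separate the exponential behaviour of $U_b$ from the rest. For $0<z\le1$ let $w(z)$ be the positive root of $H_z(w)=1$. It is analytic in $(z,\lambda)$, and \eqref{eq:WH} shows that $w(z(s))=e^{\Phi_+(s)}$. The numbers $q_m=h_m(z)w(z)^m$, $1\le m\le d$, are positive and sum to one. So
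\[
r_b(z)=U_b(z)w(z)^b
\]
is the probability that a renewal process started at $0$, with step law $(q_m)$, visits $b$. As $z\to0$ this law concentrates on $d$, and $r_b(z)$ need not stay away from zero. The following estimate survives this degeneration.

\begin{lem}\label{lem:ren}
Uniformly in $b\ge0$ and $\lambda\in I$:
\begin{itemize}
\item[(a)] for each $z_1\in(0,1)$, the function $r_b'/r_b$ is bounded on $[z_1,1]$;
\item[(b)] for each $\delta>0$ there is $C_\delta$ with $|zr_b'(z)/r_b(z)|\le C_\delta+\delta\sqrt b$ on $(0,1]$.
\end{itemize}
\end{lem}
\begin{proof}
The renewal process visits $[b-d+1,b]$, and from its first visit it can reach $b$ by unit steps. Hence
\begin{equation}\label{eq:rlow}
q_1^{d-1}\le r_b\le1.
\end{equation}

(a) Let $Q(x)=\sum_mq_mx^m$. Then $\sum_br_bx^b=1/(1-Q(x))$, and
\[
\sum_br_b'(z)x^b=\frac{\partial_zQ(x)}{1-Q(x)}\sum_br_b(z)x^b .
\]
Since $q_1>0$, the only zero of $1-Q$ in the closed unit disc is the simple zero $x=1$, where $\partial_zQ$ also vanishes. Cancel the factor $1-x$. By compactness of $[z_1,1]\times I$, the quotient is then analytic and uniformly bounded on a fixed disc of radius larger than one. Its coefficients are therefore uniformly absolutely summable, and $r_b'$ is uniformly bounded. Now use \eqref{eq:rlow}.

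(b) The equation $H_z(w)=1$ is polynomial in $z^{1/d}$ and $\tilde w=z^{1/d}w$. At $z=0$ it reduces to $\lambda c_d\tilde w^d=\theta$. So $\tilde w$ is a positive analytic function of $z^{1/d}$ near $0$, jointly in $\lambda$. In particular, for small $z$ we have $w\ge1$ and $q_1\ge h_1(z)\ge\lambda z^d/\theta$.

Put $\ell(\zeta)=\log r_b(e^\zeta)$, so that $\ell(\zeta)=\log U_b(e^\zeta)-b\zeta/d+b\log\tilde w$. The first term is convex, because $U_b$ has non-negative coefficients. With \eqref{eq:rlow}, this gives $\zeta_0\le-1$ such that
\[
|\ell(\zeta)|\le C|\zeta|,\qquad \ell''(\zeta)\ge-Cbe^{\zeta/d}\qquad(\zeta\le\zeta_0).
\]
Let $\zeta\le2\zeta_0$ and $0<h\le|\zeta|/2$. Taylor's formula at $\zeta+h$ and at $\zeta-h$ yields
\[
|\ell'(\zeta)|\le C|\zeta|/h+Cbhe^{\zeta/(2d)}.
\]
With $h=|\zeta|/(2+\delta\sqrt b)$, the right side is at most
\[
2C+C\sqrt b\,\big(\delta+\delta^{-1}|\zeta|e^{\zeta/(2d)}\big).
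\]
This is at most $2C+2C\delta\sqrt b$ once $\zeta$ is below a threshold that depends on $\delta$ but not on $b$. Above the threshold we use (a). Renaming $\delta$ ends the proof.
\end{proof}

By \eqref{eq:dec} we can write $\wh p^{\,\eps}_{a,b}(u)=S(u)e^{-F(u)}$, where, with $z=z(\phi(u))$,
\begin{equation}\label{eq:FS}
F(u)=(a+1)\Phi_-(\phi(u))+b\,\Phi_+(\phi(u)),\qquad S(u)=\frac{\phi(u)\,r_b(z)}{\theta u(1-z)^\eps}.
\end{equation}

\begin{lem}\label{lem:FS}
Uniformly in $a,b,\eps,\lambda$ and $u>0$, we have
\begin{equation}\label{eq:size}
uF'(u)\asymp(a+b+1)\Delta(\phi(u)),
\end{equation}
and
\begin{itemize}
\item[(A1)] $F'(u)>0$, $\ c\le-uF''(u)/F'(u)\le C$ and $u^2|F'''(u)|\le CF'(u)$;
\item[(A2)] $u_1F'(u_1)\ge c\,uF'(u)$ for $u_1\ge u$;
\item[(A3)] $|uS'(u)/S(u)|\le C_\delta+\delta\sqrt{uF'(u)}$ for every $\delta>0$.
\end{itemize}
Moreover, there are $N,S_*>0$, depending on $a,b,\eps,\lambda$, such that, uniformly in these parameters as $u\to0$,
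\begin{equation}\label{eq:small}
\begin{gathered}
F'(u)\sim N\frac{d}{du}\sqrt{u^\nu+\varrho^2},\qquad S(u)\sim\frac{S_*u^{\nu-1}}{(\sqrt{u^\nu+\varrho^2}+\varrho)^\eps},\\
-\frac{uF''(u)}{F'(u)}=1-\nu+\frac{\nu u^\nu}{2(u^\nu+\varrho^2)}+o(1).
\end{gathered}
\end{equation}
\end{lem}
\begin{proof}
By (H) we have $\nu\le u\phi'/\phi\le\bar\nu$, $\ 1-\bar\nu\le-u\phi''/\phi'\le1-\nu$ and $u^3|\phi'''|\le C\phi$. For $\Psi=\Phi_\pm\circ\phi$ and $s=\phi(u)$,
\[
u\Psi'=s\Phi_\pm'(s)\frac{u\phi'}{\phi},\qquad -\frac{u\Psi''}{\Psi'}=-\frac{u\phi''}{\phi'}-\frac{u\phi'}{\phi}\,\frac{s\Phi_\pm''(s)}{\Phi_\pm'(s)}.
\]
Lemma \ref{lem:roots}(b) also gives $u^3|\Psi'''|\le C\Delta(s)$. Together with that lemma, these formulas prove \eqref{eq:size}, (A1) and (A2).

A positive, increasing, concave function $h$ on $(0,\infty)$ satisfies $0\le sh'/h\le1$. This applies to $1-z(s)$ and to $\sqrt{s+\varrho^2}+\varrho$. Thus the factors of $S$ other than $r_b$ make a bounded contribution to $uS'/S$. By Lemma \ref{lem:ren}(b), the contribution of $r_b$ is at most $C\Delta(s)(C_\delta+\delta\sqrt b)$ in absolute value. Since $\Delta\le\sqrt\Delta\le1$, (A3) follows from \eqref{eq:size}.

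Finally, \eqref{eq:small} follows from Lemma \ref{lem:roots}(c), with $N=(a+1)A_-+bA_+$, because $\phi,\phi',\phi''$ are asymptotic at $0$ to $u^\nu$ and its derivatives. For $S$ we also use that $r_b(z(s))/r_b(z(0))\to1$ uniformly, by Lemma \ref{lem:ren}(a).
\end{proof}

We need two inversion lemmas. Call $p$ \emph{admissible} if $p(t)=\E[f(L(t))]$ for some bounded continuous $f\ge0$ that is not identically zero. In both lemmas $\phi$ is fixed, while the other objects vary along a sequence whose index we omit.

\begin{lem}\label{lem:saddle}
Consider a sequence of admissible functions with $\wh p=Se^{-F}$, where $F$ and $S$ are smooth and satisfy \textup{(A1)--(A3)} with common constants. Let $v>0$, $t=F'(v)$, $V=vt$ and $\chi=-vF''(v)/F'(v)$. If $V\to\infty$, then
\begin{equation}\label{eq:saddle}
p(t)\sim\frac{\wh p(v)}{t\sqrt\chi}\;e^V\sqrt{\frac{V}{2\pi}}.
\end{equation}
\end{lem}
\begin{proof}
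Let $T$ have density $\tau\mapsto e^{-v\tau}p(\tau)/\wh p(v)$ on $(0,\infty)$, and put $Z=(vT-V)/\sqrt{\chi V}$. For real $x$ write $\xi=x/\sqrt{\chi V}$. By (A1), $uF'(u)\asymp V$ on $[v/2,2v]$. For fixed $x$, Taylor's formula and (A3) give
\begin{align*}
\log\E[e^{-xZ}]&=\xi V-F(v+v\xi)+F(v)+\log\frac{S(v+v\xi)}{S(v)}\\
&=\frac{x^2}2+O(|\xi|^3V)+O\big(|\xi|(C_\delta+\delta\sqrt V)\big).
\end{align*}
As $\delta$ is arbitrary, this tends to $x^2/2$. So $Z$ converges in law to a standard Gaussian variable.

We now dominate the characteristic functions. On $(-\pi/2,\pi/2)$, the function $-\log\cos\vartheta$ is a power series in $\vartheta^2$ with non-negative coefficients and no constant term. Hence $\cos(\alpha\vartheta)\ge(\cos\vartheta)^{\alpha^2}$ for $0<\alpha<1$. Taking $\vartheta=\arctan\xi$, we get $\Re(1+\ii\xi)^\alpha\ge(1+\xi^2)^{\alpha(1-\alpha)/2}$. Therefore
\[
\Re\,\phi(v+\ii v\xi)\ge\phi(v_\xi),\qquad v_\xi=v(1+\xi^2)^{(1-\bar\nu)/2}.
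\]
Formula \eqref{eq:LT} extends analytically to the right half-plane. Since $f\ge0$, and $|\phi(u)/u|\le\phi(v)/v$ for $|u|\ge v$, we obtain
\[
|\E[e^{-\ii xZ}]|=\frac{|\wh p(v+\ii v\xi)|}{\wh p(v)}\le\frac{\wh f(\phi(v_\xi))}{\wh f(\phi(v))}.
\]
For $u\ge v$ and large $V$, (A2) and (A3) with $\delta=1$ give
\[
u\frac{d}{du}\log\wh f(\phi(u))\le1+C_1+\sqrt{uF'(u)}-uF'(u)\le-cV.
\]
Integrating and using Bernoulli's inequality, we find, with a new $c$ and for all real $x$,
\[
|\E[e^{-\ii xZ}]|\le\Big(1+\frac{x^2}{\chi V}\Big)^{-cV}\le\frac1{1+cx^2/\chi}.
\]
Here $\chi\le C$, and the density of $Z$ is continuous at $0$. By Fourier inversion and dominated convergence, its value $\sqrt{\chi V}e^{-V}p(t)/(v\wh p(v))$ at $0$ tends to $1/\sqrt{2\pi}$. This is \eqref{eq:saddle}.
\end{proof}

Fix $\pi/2<\vartheta_0<\vartheta_1<\min\{\pi,\pi/(2\bar\nu)\}$ and let $\Sigma=\{\xi\ne0:|\arg\xi|<\vartheta_1\}$. Let $\cC$ be the upward oriented contour formed by the arc $|\xi|=1$, $|\arg\xi|\le\vartheta_0$, and the rays $|\xi|\ge1$, $\arg\xi=\pm\vartheta_0$.

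\begin{lem}\label{lem:cont}
Consider a sequence of admissible functions $p$ and of times $t>0$. Suppose that $\wh p(\xi/t)/\wh p(1/t)$ has a finite limit $g_*(\xi)$ for every $\xi>0$. Then $g_*$ extends analytically to $\Sigma$, and
\[
\frac{t\,p(t)}{\wh p(1/t)}\to\frac1{2\pi\ii}\int_\cC e^\xi g_*(\xi)\,d\xi .
\]
\end{lem}
\begin{proof}
On $\Sigma$ we have $\Re\,\phi(u)\ge\cos(\bar\nu\vartheta_1)\phi(|u|)\ge\phi(c|u|)$, with $c=\cos(\bar\nu\vartheta_1)^{1/\nu}$. So \eqref{eq:LT} extends $\wh p$ analytically to $\Sigma$, and
\[
|\wh p(u)|\le\wh p(c|u|)\le\frac{\sup f}{c|u|}.
\]
For a transform that is analytic and $O(1/|u|)$ in such a sector, the inversion formula $t\,p(t)=\frac1{2\pi\ii}\int_\cC e^\xi\wh p(\xi/t)\,d\xi$ holds \cite[Theorem 2.6.1 and its proof]{ABHN}. As $\wh p$ decreases on $(0,\infty)$, the functions $\wh p(\xi/t)/\wh p(1/t)$ are uniformly bounded on $\Sigma\cap\{|\xi|\ge r\}$ for each $r>0$. They converge on $\Sigma$ by Vitali's theorem, and we conclude by dominated convergence.
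\end{proof}

For $0<\eta\le\nu$, $\gamma>0$ and $x\ge0$ we use the Wright function
\[
W_{\eta,\gamma}(x)=\frac1{2\pi\ii}\int_\cC e^{\xi-x\xi^\eta}\xi^{-\gamma}d\xi=\sum_{n\ge0}\frac{(-x)^n}{n!\,\Gamma(\gamma-\eta n)}.
\]
It is positive. Indeed, it is the value at $t=1$ of the convolution of $t^{\gamma-1}/\Gamma(\gamma)$ with a one-sided stable law, or with $\delta_0$ if $x=0$.

We can now define the comparison function. For $V>0$, real $y$ and $\eps\in\{0,1\}$, put
\begin{equation}\label{eq:model}
\begin{gathered}
x=\frac2\nu V^{1-\nu}\sqrt{V^\nu+y^2},\qquad \chi_0=1-\nu+\frac{\nu V^\nu}{2(V^\nu+y^2)},\\
g(\xi)=\frac{\xi^{\nu-1}e^{-x\sqrt{\xi^\nu+y^2}}}{(\sqrt{\xi^\nu+y^2}+y)^\eps},\qquad
\Omega_\eps(V,y)=\frac{\sqrt{\chi_0}}{2\pi\ii}\int_\cC e^\xi\,\frac{g(\xi)}{g(V)}\,d\xi .
\end{gathered}
\end{equation}
The functions $\Omega_0$ and $\Omega_1$ depend on the model only through $\nu$. They come from a Brownian motion with drift. Let $f_0(\tau)$ be
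\[
\frac{x\,e^{-x^2/(4\tau)-y^2\tau}}{\sqrt{4\pi\tau^3}}\quad\text{if }\eps=0,\qquad\quad e^{xy}\int_x^\infty\frac{r\,e^{-(r+2y\tau)^2/(4\tau)}}{\sqrt{4\pi\tau^3}}\,dr\quad\text{if }\eps=1.
\]
This function is positive, bounded and continuous for $\tau>0$, and it vanishes as $\tau\to0$. Its transform is $e^{-x\sqrt{s+y^2}}(\sqrt{s+y^2}+y)^{-\eps}$. Thus $g=\wh p_0$, where $p_0$ is admissible for the exponent $v^\nu$, and $\Omega_\eps(V,y)=\sqrt{\chi_0}\,p_0(1)/g(V)>0$.

By \eqref{eq:size} and (A1), the derivative of the function $F$ in \eqref{eq:FS} decreases strictly from $+\infty$ to $0$. Given $a,b$ and $t>0$, let $v$ be the unique solution of $F'(v)=t$, let $\chi=-vF''(v)/t$, and define
\begin{equation}\label{eq:approx}
\widetilde p^{\,\eps}_{a,b}(t)=\frac{\phi(v)}{vt\sqrt\chi}\;K^\eps_{a,b}\big(z(\phi(v))\big)\;\Omega_\eps\big(vt,\varrho\,t^{\nu/2}\big).
\end{equation}

\begin{thm}\label{thm:main}
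Assume \textup{(H)}. Then, as $t+|i-j|\to\infty$,
\begin{equation}\label{eq:main}
P^\phi_{ij}(t)=(1+o(1))\Big(\widetilde p^{\,1}_{i,j}(t)+\sum_{m=1}^{\min\{i,j\}}\widetilde p^{\,0}_{i-m,j-m}(t)\Big),
\end{equation}
uniformly in $i,j\ge0$, $t>0$ and $\lambda\in I$. In particular $P^\phi_{0j}(t)\sim\widetilde p^{\,1}_{0,j}(t)$ as $t+j\to\infty$. Moreover
\begin{equation}\label{eq:Omega}
\Omega_\eps(V,y)\sim e^V\sqrt{V/(2\pi)}\qquad\text{as }V\to\infty,\text{ uniformly in }y.
\end{equation}
\end{thm}
\begin{proof}
Write $g=S_0e^{-F_0}$ with $F_0(\xi)=x\sqrt{\xi^\nu+y^2}$. The choice of $x$ gives $F_0'(V)=1$ and $-VF_0''(V)=\chi_0$. Differentiation shows that $\xi F_0'$ increases, that $-\xi F_0''/F_0'$ lies in $[1-\nu,1-\nu/2]$, that $\xi^2|F_0'''|\le CF_0'$, and that $|\xi S_0'/S_0|\le1$. So (A1)--(A3) hold uniformly in $x$ and $y$. Lemma \ref{lem:saddle}, applied to $p_0$ at time $1$, proves \eqref{eq:Omega}.

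All terms in \eqref{eq:dec} are non-negative, and their indices satisfy $a+b\ge|i-j|$. It is therefore enough to show that $p^\eps_{a,b}(t)/\widetilde p^{\,\eps}_{a,b}(t)\to1$ uniformly as $t+a+b\to\infty$. Take any sequence of parameters $(a,b,\eps,t,\lambda)$ with $t+a+b\to\infty$, and put $p=p^\eps_{a,b}$, $V=vt$ and $y=\varrho t^{\nu/2}$. We have to find a subsequence along which
\begin{equation}\label{eq:goal}
\frac{t\sqrt\chi\,p(t)}{\wh p(v)}\sim\Omega_\eps(V,y).
\end{equation}
If $V\to\infty$ along a subsequence, this follows from Lemmas \ref{lem:FS} and \ref{lem:saddle} and from \eqref{eq:Omega}. So assume that $V$ is bounded.

First, $v\to0$. Otherwise, along a subsequence, $t=V/v$ would be bounded, and so would $a+b$ by \eqref{eq:size}. Then \eqref{eq:size} gives $t=F'(v)\ge cv^{\nu-1}\to\infty$, and \eqref{eq:small} gives $\chi\sim\chi_0$.

Fix any $M\ge\max\{1,\sup V\}$. By \eqref{eq:small}, uniformly for $0<\xi\le M$,
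\[
\frac{d}{d\xi}F(\xi/t)\sim Nt^{-\nu/2}\frac{d}{d\xi}\sqrt{\xi^\nu+y^2}=\frac{Nt^{-\nu/2}}{x}F_0'(\xi).
\]
At $\xi=V$, both the left side and $F_0'$ equal $1$. Hence $Nt^{-\nu/2}\sim x$. Since $F_0'(M)\le F_0'(V)=1$, we also have
\[
F_0(M)-F_0(0)\le\frac{xM^\nu}{\sqrt{M^\nu+y^2}}=\frac2\nu MF_0'(M)\le\frac{2M}\nu .
\]
Integrating, we get $F(\xi/t)-F(0)=F_0(\xi)-F_0(0)+o(1)$ uniformly on $(0,M]$. With the estimate of $S$ in \eqref{eq:small}, this shows that
\begin{equation}\label{eq:compare}
\frac{\wh p(\xi/t)}{\wh p(1/t)}\sim\frac{g(\xi)}{g(1)}\qquad\text{uniformly for }0<\xi\le M.
\end{equation}

On $(0,M]$ we have $|\xi g'/g|\le1+M$. As $M$ is arbitrary, the Arzel\`a--Ascoli theorem gives a subsequence along which $g/g(1)$ converges on $(0,\infty)$ to a function $g_*$ with $g_*(1)=1$. By \eqref{eq:compare}, Lemma \ref{lem:cont} applies both to $p$ and to $p_0$. So $t\,p(t)/\wh p(1/t)$ and $p_0(1)/g(1)$ have the same limit
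\[
J=\frac1{2\pi\ii}\int_\cC e^\xi g_*(\xi)\,d\xi .
\]

We claim that $J>0$. A finite pointwise limit on $(0,\infty)$ of Laplace transforms of positive measures on $[0,\infty)$ is again such a transform \cite[XIII.1, Theorem 2a]{Feller}. Hence $g_*(\xi)=\xi^{\nu-1}\int e^{-\tau\xi^\nu}\mathfrak m(d\tau)$ for a positive measure $\mathfrak m$, which is non-zero because $g_*(1)=1$. This identity extends analytically to $\Sigma$. Since $\Re\,\xi^\nu\ge c$ on $\cC$, Fubini's theorem gives $J=\int W_{\nu,1-\nu}(\tau)\,\mathfrak m(d\tau)>0$.

Thus $t\,p(t)/\wh p(1/t)\sim p_0(1)/g(1)$. Dividing by \eqref{eq:compare} at $\xi=V$ and using $\chi\sim\chi_0$, we obtain \eqref{eq:goal}.
\end{proof}

\begin{rmk}
The rate $\lambda$ may depend on $t$, $i$ and $j$. So the theorem covers the heavy traffic window, where $\varrho t^{\nu/2}$ stays bounded, and all loads between this window and a fixed $\rho\ne1$. It also covers $t\to0$, provided that $|i-j|\to\infty$.
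\end{rmk}

\section{Some consequences for the fractional $M/E_k/1$ queue}\label{sec6}
We now take \eqref{eq:erl}, $\phi(v)=v^\nu$ and $i=0$, with $\lambda$ and $\mu$ fixed. Thus $\rho=\lambda/\mu$ and $P^\nu_j=p^1_{0,j}$.

\subsection{Range of the Wright function approximation}\label{sec61}
Let $(\eta,\gamma)$ be $(\nu,1)$ if $\rho<1$, $(\nu/2,1-\nu/2)$ if $\rho=1$, and $(\nu,1-\nu)$ if $\rho>1$. By \eqref{eq:morse}, the functions $\Phi_\pm(u^\nu)$ are analytic in $u^\eta$ near $0$. Write
\[
\Phi_+(u^\nu)=\Phi_+(0)+A_1u^\eta-A_2u^{2\eta}+O(u^{3\eta}).
\]
For $\rho\ne1$, inversion of $\kappa$ gives $A_1=1/\kappa'$ and $A_2=\kappa''/(2\kappa'^3)$, with the derivatives taken at $\Phi_+(0)$. For $\rho=1$ it gives $A_1=\sqrt{2/\kappa''(0)}$ and $A_2=\kappa'''(0)/(3\kappa''(0)^2)$, where $\kappa''(0)=\mu k(k+1)$ and $\kappa'''(0)=\mu k(k^2-1)$. So $A_2>0$, unless $\rho=1$ and $k=1$. With $z_0=z(0)$, let $B_j$ be
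\[
(1-\rho)U_j(1)\ \text{ if }\rho<1,\qquad\frac{U_j(1)}{\theta A_1}\ \text{ if }\rho=1,\qquad\frac{z_0U_j(z_0)}{\theta(1-z_0)}\ \text{ if }\rho>1.
\]

\begin{thm}\label{thm:wright}
If $t\to\infty$ and $j^{1+\eta}/t^{2\eta}\to\ell\in[0,\infty)$, then
\[
\frac{P^\nu_j(t)}{B_j\,t^{\gamma-1}W_{\eta,\gamma}(A_1jt^{-\eta})}\to\exp\Big(A_2\big((\eta A_1)^{2\eta}\ell\big)^{1/(1-\eta)}\Big).
\]
Thus the ratio tends to $1$ when $j=o(t^{2\eta/(1+\eta)})$. Unless $\rho=1$ and $k=1$, its limit exceeds $1$ for every $\ell>0$.
\end{thm}
\begin{proof}
As $s\to0$, we have $1-z(s)\sim s/(\theta(1-\rho))$ if $\rho<1$, and $1-z(s)\sim A_1\sqrt s$ if $\rho=1$. If $\rho>1$, then $z_0<1$. By \eqref{eq:FS} and Lemma \ref{lem:ren}(a), uniformly in $j$,
\begin{equation}\label{eq:Pj}
\wh P^\nu_j(u)\sim B_ju^{-\gamma}e^{F(0)-F(u)}\qquad(u\to0).
\end{equation}
Passing to subsequences, we may assume that $x=A_1jt^{-\eta}$ has a limit $x_*\in[0,\infty]$. If $x_*<\infty$, then $\ell=0$ and $\wh P^\nu_j(\xi/t)\sim B_jt^\gamma\xi^{-\gamma}e^{-x_*\xi^\eta}$. In this case Lemma \ref{lem:cont} gives the claim.

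Let $x_*=\infty$. Then $j\to\infty$ and $v_0=(\eta A_1j/t)^{1/(1-\eta)}\to0$. The function $F'$ is decreasing, and $F'(u)\sim\eta A_1ju^{\eta-1}$ as $u\to0$ and $j\to\infty$. So the saddle point satisfies $v\sim v_0$. Hence $V\sim V_0:=v_0t=(\eta x)^{1/(1-\eta)}\to\infty$, and $\chi\to1-\eta$ by \eqref{eq:small}. Theorem \ref{thm:main} and \eqref{eq:Pj} give
\[
P^\nu_j(t)\sim B_jt^{\gamma-1}\frac{V_0^{1/2-\gamma}}{\sqrt{2\pi(1-\eta)}}\,e^{vt-F(v)+F(0)}.
\]
Wright's formula \cite{Wright} states that, as $x\to\infty$,
\[
W_{\eta,\gamma}(x)\sim\frac{V_0^{1/2-\gamma}}{\sqrt{2\pi(1-\eta)}}\,e^{-(1-\eta)V_0/\eta}.
\]
The two exponents are the minima over $u>0$ of $ut-F(u)+F(0)$ and of $ut-A_1ju^\eta$, attained at $v$ and $v_0$ respectively. Their difference therefore lies between the values of $A_1ju^\eta-F(u)+F(0)$ at $v$ and at $v_0$. Both values are $A_2jv_0^{2\eta}+o(1)$, and $jv_0^{2\eta}\to((\eta A_1)^{2\eta}\ell)^{1/(1-\eta)}$.
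\end{proof}

\subsection{A transition in the far tail}\label{sec62}
Phases arrive in groups of $k$. Whether this is still visible in a very long queue depends on $\nu$.

\begin{thm}\label{thm:tail}
Let $k\ge2$, fix $t>0$, and put $R_j=P^\nu_{j-1}(t)P^\nu_{j+1}(t)/P^\nu_j(t)^2$. As $j\to\infty$, the following hold.
\begin{itemize}
\item[(a)] If $\nu<k/(k+1)$, then $R_j\to1$.
\item[(b)] If $\nu=k/(k+1)$, then $R_j$ has a finite positive limit along each residue class modulo $k$, and these limits are not all equal.
\item[(c)] If $\nu>k/(k+1)$, then $R_j\to0$ along $j\equiv0$ and $R_j\to\infty$ along $j\equiv1\pmod k$.
\end{itemize}
\end{thm}
\begin{proof}
By \eqref{eq:size}, the saddle point $v_j$ tends to infinity. Lemma \ref{lem:roots}(a) then gives $v_j\sim\nu j/(kt)$ and $\chi\to1$. Put $z_j=z(v_j^\nu)$. By Theorem \ref{thm:main},
\[
P^\nu_j(t)\sim\frac{v_j^{\nu-1/2}}{\theta\sqrt{2\pi t}}\,e^{\mathcal E(j)}\,r_j(z_j),\qquad \mathcal E(j)=\min_{u>0}\,(ut-F(u)).
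\]
The function $\mathcal E$ is defined for real $j>0$. With $\Psi(u)=\Phi_+(u^\nu)$, implicit differentiation gives $\mathcal E''(j)=\Psi'(v_j)^2/F''(v_j)=O(1/j)$. Therefore
\begin{equation}\label{eq:Rj}
R_j\sim r_{j-1}(z_{j-1})\,r_{j+1}(z_{j+1})/r_j(z_j)^2 .
\end{equation}
Let $\zeta=z_j/w(z_j)$. The step law of the renewal process is
\[
q_{k-l}=\frac{\zeta^l}{1+\zeta+\dots+\zeta^{k-1}},\qquad 0\le l<k.
\]
As $s\to\infty$ we have $z(s)\sim\theta/s$ and $w(z(s))\sim(s/\lambda)^{1/k}$. So $\beta_j:=j\zeta/k$ is asymptotic to a positive multiple of $j^{1-\nu(k+1)/k}$.

In case (a), $\zeta\to0$ and $j\zeta\to\infty$. Let $Q(x)=\sum_mq_mx^m$. For small $\zeta$, the equation $Q(x)=1$ has one simple root $x_\omega$ near each $k$-th root of unity $\omega$. We have $x_1=1$ and
\[
x_\omega=\omega+\zeta\,\frac{\omega-1}k+O(\zeta^2),\qquad|x_\omega|=1+\zeta\,\frac{1-\Re\,\omega}k+O(\zeta^2).
\]
Partial fractions give $r_j(z_j)=\sum_\omega x_\omega^{-j-1}/Q'(x_\omega)$, and this tends to $1/k$. So $R_j\to1$.

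In cases (b) and (c), $j\zeta$ has a finite limit. Summing over the paths of the renewal process gives
\[
r_j(z_j)=\sum_nN_k(n,j)\,q_k^n\,\zeta^l,\qquad l=kn-j.
\]
Here $N_k(n,j)$ counts the ways of writing $l$ as an ordered sum of $n$ integers in $[0,k-1]$. So it lies between $\binom nl$ and $\binom{n+l-1}l$. It vanishes unless $n\le j$, so it is at most $(kj)^l/l!$. For fixed $l$ it is asymptotic to $(j/k)^l/l!$, while $q_k^n\sim e^{-\beta_j}$.

Fix the class of $j$ modulo $k$, and let $l_0\in[0,k-1]$ be the residue of $-j$. After division by $(j\zeta)^{l_0}$, dominated convergence applies and gives
\[
r_j(z_j)\sim\Pi_{l_0}(\beta_j),\qquad\Pi_l(\beta):=\sum_{m\ge0,\ m\equiv l\ (\mathrm{mod}\ k)}e^{-\beta}\frac{\beta^m}{m!}.
\]

In case (c), $\beta_j\to0$ and $r_j(z_j)\sim\beta_j^{l_0}/l_0!$. By \eqref{eq:Rj}, $R_j$ has order $\beta_j^k$ for $j\equiv0$ and order $\beta_j^{-k}$ for $j\equiv1$.

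In case (b), $\beta_j\to\beta\in(0,\infty)$, and the limits of $R_j$ are the numbers $\Pi_{l+1}\Pi_{l-1}/\Pi_l^2$ evaluated at $\beta$. Their product over the $k$ classes is $1$. If they were all equal, the periodic sequence $\log\Pi_l$ would be affine, hence constant. This is impossible, because $\sum_{l=0}^{k-1}\omega^l\Pi_l=e^{\beta(\omega-1)}\ne0$ for $\omega=e^{2\pi\ii/k}$.
\end{proof}

\end{document}
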